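\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\yf}{y_{\mathrm{fused}}}
\newcommand{\Vs}{V^{\mathrm{safe}}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal Fusion Protocols for a Trusted Computation Game\\ with a Gaussian Private Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor holds a private estimate of a value $y\in\real^k$, with Gaussian error of covariance $\sigma^2I$. A compromised computer knows $y$ and minimizes the mean squared distance from the sensor's final output to a secret, arbitrary target. We determine how much the sensor can gain from this computer by committing to a fusion protocol. Alone, its minimax mean squared error is $k\sigma^2$. Over all interactive protocols whose outputs have finite second moments, the best error it can guarantee for every value and every target is
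$(2/\sqrt{\pi}+o(1))\,\sigma^2\sqrt{k\log k}$
as $k\to\infty$. One message suffices, and no payments are used. The result follows from an exact variational formula, which also shows that the computer is useful if and only if $k\ge2$. If the error must in addition stay at most $k\sigma^2$ however the computer behaves, the sharp constant becomes $\sqrt2$ and is attained by an explicit rule. Convex combinations of the two players' values, with a weight depending on their distance, achieve only $\Theta(k^{2/3})\sigma^2$. For the mean of an arbitrary dataset with a known covariance bound, we obtain a similar near-quadratic saving in the size of the retained sample.
\end{abstract}

\section{Introduction}

A small device that collects more data than it can process has to hand the data to a larger computer, and that computer may be controlled by an attacker. Bopardikar, Speranzon and Langbort~\cite{BSL} modeled this situation as a game. The device, called the sensor, keeps a random part of the data and computes from it a rough but trusted estimate $\hat y$ of the desired value $y$. The attacker returns a value $\bar y$, which the sensor fuses with $\hat y$. The sensor wants the fused value to be near $y$, and the attacker wants it near a private target $y_A$. For fusion by convex combination, \cite{BSL} studies the equilibria of this game and the convergence of iterated best response.

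\smallskip
The design question behind the model was left unanswered. What is the best way to use such a computer, and how much less data does the sensor then have to keep? It is not obvious that the computer is of any use. The target may be arbitrarily far from the truth, in a direction unknown to the sensor. The sensor has nothing to pay with, and it must always produce an output. We answer the question for a sensor that has a Gaussian private estimate and commits to its protocol in advance.

\smallskip
The problem is related to \emph{cheap talk} and \emph{delegation}. When the direction of a sender's bias is known, the sender can be trusted in the orthogonal directions~\cite{Battaglini,KGY}. We use this idea, but here the direction has to be obtained from the attacker itself. Estimation with strategic senders and Gaussian priors is studied in~\cite{FTL}, and strategic advice against a fixed aggregation rule in~\cite{LS}. Optimal delegation has been studied in several dimensions~\cite{Kleiner}, with unknown preferences~\cite{Frankel,AGH}, and without a prior~\cite{MNZ}. These delegation results do not use a private measurement against which a report can be checked.

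\smallskip
A second related area is \emph{verification of statistical claims}. Checking a claim can take far fewer samples than learning the answer~\cite{CG,GRSY}. For a Gaussian mean, an error of squared length of order $\sigma^2\sqrt k$ is detectable~\cite{IS}. A verifier, however, is allowed to reject, and then it gains no accuracy. Our sensor must make passing the check the attacker's best option. Rational proofs~\cite{AM} do this with payments based on scoring rules, and~\cite{CZK} does it by degrading the data returned to a deviating agent. Our reward is a small displacement of the output itself. The observation that a strategic party has to be controlled through the bias of an estimator appears in~\cite{Spiess}. The estimation problem at which we arrive is of the kind studied in~\cite{Bickel,DSH}. To our knowledge, neither the optimal order nor the constants below were known.

\subsection{Main Contributions}

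There are four contributions. In the first three, the private estimate has law $N(y,\sigma^2I_k)$, the attacker knows $y$ and has a quadratic cost with an unrestricted target, and outputs have finite second moments. Let $\sigma^2V_k$ be the optimal guarantee on the sensor's mean squared error against best responses.

First, we reduce the optimization over all interactive protocols to a problem about one estimator: $V_k$ is the least risk that an estimator can have at a point where its bias is largest (Theorem~\ref{thm:exact}). Additional rounds of communication bring no gain. The computer is useless for $k=1$ and useful for every $k\geq 2$.

Second, we prove our main result (Theorem~\ref{thm:main}),
\[
V_k=\Big(\frac{2}{\sqrt\pi}+o(1)\Big)\sqrt{k\log k}\,.
\]
If $\ell$ retained points give $\sigma^2=1/\ell$, then error $\epsilon^2$ takes asymptotically $(2/\sqrt\pi)\sqrt{k\log k}/\epsilon^2$ points with the compromised computer, against $k/\epsilon^2$ without it.

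Third, we solve two restricted design problems. For protocols that never do worse than $\hat y$, even against an attacker who ignores its own cost, the sharp constant is $\sqrt2$ (Theorem~\ref{thm:safe}). For convex combinations of $\hat y$ and $\bar y$ whose weight depends on $\norm{\hat y-\bar y}$, the optimal order is $k^{2/3}$ (Theorem~\ref{thm:convex}).

Fourth, we drop the Gaussian assumption when $y$ is the mean of the data. For every dataset with covariance at most $I_k$ and every $\epsilon\le1$, a secret sample of $O(\sqrt k\log k/\epsilon^2)$ points guarantees error $\epsilon^2$ against best responses (Theorem~\ref{thm:data}).

\subsection{Paper Organization}

Section~\ref{sec:problem} defines protocols and their guarantees. Section~\ref{sec:exact} gives the exact formula, and Section~\ref{sec:asym} evaluates it in high dimension. Section~\ref{sec:special} treats the two restricted classes, and Section~\ref{sec:data} treats arbitrary data. Section~\ref{sec:conclusion} lists open problems.

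\section{Problem Formulation}\label{sec:problem}

The value $y\in\real^k$ is fixed and unknown to the sensor, which privately observes $\hat y=y+\sigma Z$. Throughout, $Z$ is a standard Gaussian vector. The noise level $\sigma$ is known, and by scaling we take $\sigma=1$. The attacker holds the full data, so it knows $y$. It also knows its target $y_A\in\real^k$, but not $\hat y$.

The sensor announces a protocol and follows it. The protocol may be randomized and may exchange any number of messages in both directions. It ends with an output $\yf\in\real^k$. A strategy $s$ of the attacker prescribes its message after each history. Once $s$ is fixed, the conditional law of $\yf$ given $\hat y$ is determined and does not depend on $y$ or $y_A$. We therefore identify a \emph{protocol} with a nonempty family of randomized estimators, indexed by $s$.

The costs of the two players and the bias of the output are
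\[
J_D(s,y):=\E\norm{\yf-y}^2,\qquad J_A(s,y,y_A):=\E\norm{\yf-y_A}^2,\qquad b(s,y):=\E[\yf]-y .
\]
They are related by
\begin{equation}\label{eq:costs}
J_A(s,y,y_A)=J_D(s,y)-2(y_A-y)^Tb(s,y)+\norm{y_A-y}^2 .
\end{equation}
The quadratic losses and the privacy of $\hat y$ and $y_A$ are as in~\cite{BSL}. There, the sensor best responds under a given conditional law of $y$, and the attacker may misjudge the mean of $\hat y$. Here the sensor commits, its cost is evaluated at the worst $y$, and the attacker knows the law of $\hat y$.

\begin{assumption}[Finite costs]\label{as:finite}
Every protocol satisfies $J_D(s,y)<\infty$ for all $s$ and $y$.
\end{assumption}

This excludes infinite punishments in the style of Mirrlees~\cite{Mirrlees}, such as added noise whose expected energy is tiny after a truthful report and infinite after any other.

\begin{definition}[Guarantee]
A protocol \emph{guarantees} $R$ if, for all $y,y_A\in\real^k$, every sequence of strategies with $J_A(s_i,y,y_A)\to\inf_sJ_A(s,y,y_A)$ satisfies $\limsup_iJ_D(s_i,y)\le R$. The infimum of the numbers that some protocol guarantees is denoted by $V_k$.
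\end{definition}

In particular, every best response must cost the sensor at most $R$. Our lower bounds use only one minimizing sequence for each $(y,y_A)$, so they also hold if the attacker breaks ties in the sensor's favor. Without the computer, the minimax cost is $k$, attained by $\hat y$.

\begin{definition}[Safety]
A protocol is \emph{safe} if $J_D(s,y)\le k$ for all $s$ and $y$. The infimum of the numbers that some safe protocol guarantees is denoted by $\Vs_k$.
\end{definition}

Let $L^2$ be the space of maps $\delta:\real^k\to\real^k$ with $\E\norm{\delta(Z)}^2<\infty$. The bias of such a map is
\begin{equation}\label{eq:bias}
b_\delta(w):=\E\,\delta(w+Z)-w=\E\big[\delta(Z)e^{w^TZ-\norm w^2/2}\big]-w .
\end{equation}

\begin{definition}[Peaked estimator]
A map $\delta\in L^2$ is \emph{peaked} if $\norm{b_\delta(w)}\le\norm{b_\delta(0)}$ for all $w\in\real^k$.
\end{definition}

Algorithm~\ref{algo} lets the attacker position and orient a peaked estimator. By reporting the truth, the attacker obtains the largest available bias in any direction it likes. A lie cannot improve on this.

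\begin{algorithm}[h]
\caption{One-Message Fusion}\label{algo}
\begin{algorithmic}
\STATE \textbf{Assumes:} The sensor has announced a peaked estimator $\delta$.
\STATE The attacker sends a vector $\bar y\in\real^k$ and an orthogonal matrix $O$.
\RETURN $\yf=\bar y+O\,\delta\big(O^T(\hat y-\bar y)\big)$
\end{algorithmic}
\end{algorithm}

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\section{Optimal Protocols}\label{sec:exact}

This section characterizes $V_k$ in every dimension. We begin with one sufficient and one necessary condition for a guarantee.

\begin{lemma}[Incentives]\label{lem:inc}
Fix $y$, and suppose there is $B\ge0$ such that:
\begin{enumerate}
\item for each unit vector $u$, some strategy $s_u$ has $b(s_u,y)=Bu$ and $J_D(s_u,y)\le R$;
\item every strategy $s$ has $\norm{b(s,y)}\le B$ or $J_D(s,y)\le R$.
\end{enumerate}
Then, for all $s$ and $y_A$,
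\begin{equation}\label{eq:regret}
J_D(s,y)\le R+J_A(s,y,y_A)-\inf_{s'}J_A(s',y,y_A).
\end{equation}
If the hypotheses hold for each $y$, the protocol guarantees $R$.
\end{lemma}

All our upper bounds come from this lemma. They are therefore robust to inexact play: any damage beyond $R$ costs the attacker at least as much as it costs the sensor.

\begin{proof}
Only the case $\norm{b(s,y)}\le B$ needs proof. Write $y_A-y=Lu$ with $L\ge0$ and $\norm u=1$. By~\eqref{eq:costs},
\[
J_A(s,y,y_A)-J_A(s_u,y,y_A)=J_D(s,y)-J_D(s_u,y)+2L\big(B-u^Tb(s,y)\big)\ge J_D(s,y)-R.\qedhere
\]
\end{proof}

\begin{lemma}[Distant targets]\label{lem:far}
Suppose a protocol guarantees $R$. For all $s$, $y$ and $\epsilon>0$, there is a strategy $s'$ with $J_D(s',y)\le R+\epsilon$ and $\norm{b(s',y)}\ge\norm{b(s,y)}-\epsilon$. In particular, $\norm{b(s,y)}^2\le R$ for all $s$ and $y$.
\end{lemma}

\begin{proof}
Choose a unit vector $u$ with $u^Tb(s,y)=\norm{b(s,y)}$, and let $y_A=y+Lu$. Some $s'$ has $J_D(s',y)\le R+\epsilon$ and $J_A(s',y,y_A)\le J_A(s,y,y_A)+1$. By~\eqref{eq:costs},
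\[
u^Tb(s',y)\ge\norm{b(s,y)}-\frac{J_D(s,y)+1}{2L}.
\]
By Assumption~\ref{as:finite}, the last fraction is at most $\epsilon$ for large $L$. The final claim follows from $\norm{b(s',y)}^2\le J_D(s',y)$.
\end{proof}

\begin{theorem}[Exact value]\label{thm:exact}
For every $k\ge1$,
\[
V_k=\min\big\{\E\norm{\delta(Z)}^2:\ \delta\text{ is peaked}\big\}.
\]
Every number larger than $V_k$ is guaranteed by an instance of Algorithm~\ref{algo}.
\end{theorem}

\begin{proof}
Let $\delta$ be peaked. The bias of Algorithm~\ref{algo} is $Ob_\delta(O^T(y-\bar y))$, whose length is at most $B:=\norm{b_\delta(0)}$. With $\bar y=y$ and a suitable $O$, the bias is $Bu$ and the sensor's cost is $\E\norm{\delta(Z)}^2$. By Lemma~\ref{lem:inc}, this cost is guaranteed, provided Assumption~\ref{as:finite} holds.

To meet the assumption, replace $\delta$ by $\delta_r(x):=r^{-1}\E\,\delta(rx+\sqrt{1-r^2}Z)$ with $0<r<1$. Then $b_{\delta_r}(w)=b_\delta(rw)/r$, so $\delta_r$ is peaked. Jensen's inequality gives $\E\norm{\delta_r(Z)}^2\le r^{-2}\E\norm{\delta(Z)}^2$. The Cauchy--Schwarz inequality gives
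\[
\norm{\delta_r(x)}^2\le r^{-2}(1-r^4)^{-k/2}\exp\Big(\frac{r^2\norm x^2}{1+r^2}\Big)\,\E\norm{\delta(Z)}^2 .
\]
Since $r^2/(1+r^2)<1/2$, all costs are finite. Letting $r\to1$ shows $V_k\le\E\norm{\delta(Z)}^2$.

Conversely, take protocols that guarantee $R_i\to V_k$. Let $B_i$ be the supremum of $\norm{b(s,y)}$ over $s$ and $y$ in the $i$th protocol. By Lemma~\ref{lem:far}, $B_i^2\le R_i$, and there are $s_i,y_i$ with
\[
J_D(s_i,y_i)\le R_i+1/i,\qquad \norm{b(s_i,y_i)}\ge B_i-1/i .
\]
Define $\delta_i(x):=\E[\yf\mid\hat y=y_i+x]-y_i$ under $s_i$. Then $\E\norm{\delta_i(Z)}^2\le R_i+1/i$ and $b_{\delta_i}(w)=b(s_i,y_i+w)$. Along a subsequence, $B_i\to B$ and $\delta_i\to\delta$ weakly in $L^2$, with $\E\norm{\delta(Z)}^2\le V_k$. By~\eqref{eq:bias}, the biases converge pointwise. Hence $\norm{b_\delta(w)}\le B=\norm{b_\delta(0)}$ for all $w$, and $\delta$ is peaked.
\end{proof}

\begin{corollary}[Critical dimension]
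$V_1=1$, and $V_k\le k-1/e$ for every $k\ge2$.
\end{corollary}

\begin{proof}
If $k=1$ and $\delta$ is peaked, then $b_\delta'(0)=0$. By~\eqref{eq:bias}, $\E[Z\delta(Z)]=1$, so $\E\delta(Z)^2\ge1$. The identity map attains this value. For $k\ge2$, let $\delta(x)=x+e^{-1/2}(\cos x_2,-\sin x_2,0,\dots,0)$. Its bias has constant length $1/e$, and $\E\norm{\delta(Z)}^2=k-2/e+1/e$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asym}

The following is the main result of the paper.

\begin{theorem}[Optimal guarantee]\label{thm:main}
In the model of Section~\ref{sec:problem},
\[
\lim_{k\to\infty}\frac{V_k}{\sqrt{k\log k}}=\frac2{\sqrt\pi}\,.
\]
\end{theorem}

The proof studies the mean weight given to $\hat y$ as a function of the size of the attacker's lie. This function must be near $1$ after large lies, while the weight must have a small second moment after a truthful report. It extends to an entire function, and the constant comes from the fastest transition that such a function can make.

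\subsection{Preliminary Results}

Let $X\sim N(w,I_n)$, $\lambda=\norm w^2$ and $\nu=n+2$. Write $\chi^2_\nu(\lambda)$ for a chi-squared variable with $\nu$ degrees of freedom and noncentrality $\lambda$, and abbreviate it to $Q_\lambda$. Its mean is $\nu+\lambda$, its variance is $2\nu+4\lambda$, and
\begin{equation}\label{eq:mgf}
\E e^{-sQ_\lambda}=(1+2s)^{-\nu/2}e^{-\lambda s/(1+2s)},\qquad s>-1/2 .
\end{equation}
For a real weight function $\alpha$ with $\E\alpha(Q_0)^2<\infty$, put $M(\lambda):=\E\alpha(Q_\lambda)$. We use the standard identities~\cite[Appendix~B]{JB}
\begin{align}
\E[\alpha(\norm X^2)X]&=M(\lambda)\,w,\label{eq:first}\\
\E[\alpha(\norm X^2)^2XX^T]&=\E[\alpha(Q_\lambda)^2]\,I_n+\E[\alpha(\chi^2_{n+4}(\lambda))^2]\,ww^T .\label{eq:second}
\end{align}
We call $m(t):=M(t\sqrt{2\nu})$ the \emph{profile} of $\alpha$. The next lemma is a radial form of the classical description of mean functions by a reproducing kernel space; compare~\cite{Jung}.

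\begin{lemma}[Profiles]\label{lem:profile}
The profiles are exactly the restrictions to $[0,\infty)$ of the entire functions $m(z)=\sum_jc_jz^j$ with real coefficients and
\[
\norm m_\nu^2:=\sum_{j\ge0}c_j^2\omega_j<\infty,\qquad \omega_j:=j!\prod_{i=0}^{j-1}\Big(1+\frac{2i}\nu\Big).
\]
Moreover, $\E\alpha(Q_0)^2=\norm m_\nu^2$, and $|m(z)|\le\norm m_\nu e^{|z|^2/2}$ for all $z\in\mathbb C$.
\end{lemma}

\begin{proof}
Let $L_j$ be the Laguerre polynomials of parameter $\nu/2-1$, defined by $\sum_jL_j(x)r^j=(1-r)^{-\nu/2}e^{-xr/(1-r)}$. The functions $L_j(q/2)$ form a complete orthogonal system for the law of $Q_0$. Their squared norms are $(\nu/2)_j/j!$, where $(\cdot)_j$ is the rising factorial. The generating function and~\eqref{eq:mgf} give $\E L_j(Q_\lambda/2)=(-\lambda/2)^j/j!$.

Expand $\alpha(q)=\sum_ja_jL_j(q/2)$. The likelihood ratio of $Q_\lambda$ to $Q_0$ is square integrable, so expectations can be taken term by term. This gives $c_j=(-1)^ja_j(\nu/2)^{j/2}/j!$, hence $c_j^2\omega_j=a_j^2(\nu/2)_j/j!$. The correspondence and the norm identity follow. The pointwise bound follows from $\omega_j\ge j!$ and the Cauchy--Schwarz inequality.
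\end{proof}

Both halves of Theorem~\ref{thm:main} use one function on the complex plane:
\[
U(z):=\Re\int_1^z\sqrt{1-s^2}\,ds\quad\text{if }\Re z\ge0,\qquad U(z):=-\frac\pi4\quad\text{if }\Re z<0 .
\]
The square root is the principal one, and $U$ is extended to the slit $[1,\infty)$ by continuity. Every $z$ with $\Re z\ge0$ can be written as $\cos(a+i\xi)$ with $0\le a\le\pi/2$ and $\xi\in\real$. In these coordinates,
\begin{equation}\label{eq:U}
U(z)=\frac{\sin2a\cosh2\xi-2a}4,\qquad \frac{|z|^2}2=\frac{\cosh2\xi+\cos2a}4 .
\end{equation}

\begin{lemma}[Extremal potential]\label{lem:U}
The function $U$ is continuous, subharmonic, and invariant under conjugation. It is nonpositive on $\real$ and zero on $[1,\infty)$. It is locally Lipschitz, with $|\nabla U(z)|\le1+|z|$ almost everywhere. Finally,
\[
U(z)\le\frac{|z|^2}2-\frac\pi8\qquad\text{for all }z\in\mathbb C,
\]
with equality on the curve $a=\pi/4$.
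\end{lemma}

\begin{proof}
Continuity, symmetry and the values on $\real$ follow from~\eqref{eq:U}. The gradient bound follows from the definition.

Off the imaginary axis and the slit, $U$ is harmonic. On the imaginary axis it takes its minimum value $-\pi/4$. Each point of $(1,\infty)$ is a local minimum, because $\partial_aU=(\cosh2\xi-1)/2>0$ at $a=0$, $\xi\ne0$. Thus the local sub-mean inequality holds at every $z\neq 1$. A single point is removable for a continuous subharmonic function.

The last inequality is clear if $\Re z<0$. Otherwise, \eqref{eq:U} gives
\[
2|z|^2-4U(z)=(1-\sin2a)\cosh2\xi+\cos2a+2a\ \ge\ 1-\sin2a+\cos2a+2a ,
\]
with equality at $a=\pi/4$. The right side decreases on $[0,\pi/4]$ and increases on $[\pi/4,\pi/2]$. Its minimum is $\pi/2$.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}[No early transition]\label{lem:PL}
Let $T>0$. Suppose that $m$ is entire, $|m(z)|\le e^{|z|^2/2-\pi T^2/8}$ on $\mathbb C$, and $|m|\le2$ on $[T,\infty)$. Then
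\[
|m(T\cos a)|\le2e^{-T^2(2a-\sin2a)/4},\qquad 0\le a\le\pi/4 .
\]
\end{lemma}

\begin{proof}
On the strip $0\le\Re\zeta\le\pi/4$, consider
\[
G(\zeta):=m(T\cos\zeta)\,e^{T^2(2\zeta-\sin2\zeta)/4},\qquad |G(\zeta)|=|m(T\cos\zeta)|\,e^{-T^2U(\cos\zeta)} .
\]
On the left edge, $\cos\zeta\ge1$, so $|G|\le2$. On the right edge, the equality in Lemma~\ref{lem:U} gives $|G|\le1$. Inside, $\log|G(a+i\xi)|\le CT^2e^{2|\xi|}$. The Phragm\'en--Lindel\"of principle for a strip of width $\pi/4$ applies whenever $\log|G|\le O(e^{\kappa|\xi|})$ with $\kappa<4$. Hence $|G|\le2$ throughout the strip. Take $\zeta=a$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\theta\in(0,1)$, and suppose that $V_k\le R:=\theta(2/\sqrt\pi)\sqrt{k\log k}$ for infinitely many $k$. By Theorem~\ref{thm:exact}, some $\delta$ satisfies $\E\norm{\delta(Z)}^2\le R$ and $\sup_w\norm{b_\delta(w)}^2\le R$. By convexity, both bounds persist if we average $O^T\delta(Ox)$ over the orthogonal group. The average has the form $\alpha(\norm x^2)x$. Apply~\eqref{eq:first} and~\eqref{eq:second} with $n=k$. The profile of $\alpha$ satisfies
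\[
\norm m_\nu^2\le R/k,\qquad t(1-m(t))^2\le t_0:=R/\sqrt{2\nu}\quad(t\ge0).
\]
Define $T$ by $e^{-\pi T^2/4}=R/k$. Then $T^2\sim(2/\pi)\log k$ and $t_0/T\to\theta$. For large $k$ we have $|m|\le2$ on $[T,\infty)$, and Lemma~\ref{lem:profile} supplies the other hypothesis of Lemma~\ref{lem:PL}.

Fix $a\in(0,\pi/4)$ with $\cos a>\theta$. Lemma~\ref{lem:PL} gives $m(T\cos a)\to0$. This contradicts
\[
m(T\cos a)\ge1-\sqrt{t_0/(T\cos a)}\ \longrightarrow\ 1-\sqrt{\theta/\cos a}>0.\qedhere
\]
\end{proof}

\subsection{Upper Bound}

We first show that the transition can be completed just after $T$. We use H\"ormander's theorem~\cite[Theorem~4.4.2]{Hormander} in the following form. If $v$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-v}<\infty$, then $\bar\partial h=g$ has a solution with
\[
\int|h|^2e^{-v}(1+|z|^2)^{-2}\le\int|g|^2e^{-v},
\]
where the integrals are with respect to area.

\begin{lemma}[Fast transition]\label{lem:fast}
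For all sufficiently large $T$ and all $\nu\ge T^6$, there is a profile $m$ such that
\[
0\le m(t)\le1\ \text{ and }\ t(1-m(t))^2\le T+2\sqrt T\quad(t\ge0),\qquad \norm m_\nu^2\le e^{-\pi T^2/4+CT^{3/2}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a potential of linear growth.} Put $\tau:=T^{3/2}$ and
\[
\psi(z):=\frac\tau2\Big(\sqrt{1+4z/\tau}-1\Big),\qquad v(z):=T^2U(\psi(z)/T).
\]
Near the branch cut $(-\infty,-\tau/4]$ we have $\Re\psi<0$, so $v$ is constant there. Hence $v$ is subharmonic on all of $\mathbb C$. It is also invariant under conjugation.

Note that $z=\psi(1+\psi/\tau)$. Where $\Re\psi\ge0$, this gives $|\psi|^2\le\min(|z|^2,\tau|z|)$ and $|\psi'|=|1+2\psi/\tau|^{-1}\le\min(1,\tau/(2|\psi|))$. By Lemma~\ref{lem:U}, $v$ is Lipschitz with constant $T+\tau/2\le\tau$, and
\begin{equation}\label{eq:v}
v(z)\le\tfrac12\min(|z|^2,\tau|z|)-\pi T^2/8 .
\end{equation}
Also, $v\le0$ on $[0,\infty)$, and $v(t_1)=0$ at $t_1:=T+\sqrt T$.

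\emph{Step 2: an entire function with this growth.} Let $\chi$ be a smooth cutoff supported in $|z-t_1|\le1/\tau$ and equal to $1$ on $|z-t_1|\le1/(2\tau)$, with $0\le\chi\le1$ and $|\nabla\chi|\le C\tau$. On its support, $|v|\le1$. Thus $g:=\bar\partial\chi/(z-t_1)$ has $\int|g|^2e^{-v}\le C\tau^2$. Take $h$ from H\"ormander's theorem. Since $h$ is holomorphic near $t_1$, the entire function $f:=\chi-(z-t_1)h$ satisfies
\[
f(t_1)=1,\qquad\int|f|^2e^{-v}(1+|z|^2)^{-3}\le T^C .
\]
The sub-mean inequality for $|f|^2$ on discs of radius $1/\tau$ now gives
\begin{equation}\label{eq:f}
|f(z)|^2\le T^C(1+|z|)^6e^{v(z)} .
\end{equation}
Replacing $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$, we may assume that $f$ is real on $\real$. By~\eqref{eq:f} and Cauchy's estimate, $|f'|\le T^C$ within distance $1/(2\tau)$ of $t_1$. So $f\ge1/2$ on an interval of length $T^{-C}$ ending at $t_1$, and
\[
T^{-C}e^{-t_1}\le I:=\int_0^\infty f(t)^2e^{-t}\,dt<\infty .
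\]

\emph{Step 3: the profile.} Define $m(z):=I^{-1}\int_0^zf(s)^2e^{-s}\,ds$. On $[0,\infty)$ it increases from $0$ to $1$, and~\eqref{eq:f} gives $1-m(t)\le T^C(1+t)^6e^{t_1-t}$. For large $T$, this implies $t(1-m(t))^2\le1$ when $t\ge T+2\sqrt T$. For smaller $t$, the claimed bound is immediate.

It remains to bound the norm. With $\eta:=e^{2T-\pi T^2/8}$, estimates~\eqref{eq:v} and~\eqref{eq:f} give, for large $T$,
\[
|m(z)|\le\eta\exp\big(\tfrac12\min(|z|^2,\tau|z|)+2|z|\big).
\]
We apply Cauchy's estimate to the coefficients $c_j$, noting that $c_0=0$. For $1\le j\le30\tau^2$, use the circle of radius $\sqrt j$. Since $\omega_j\le j!\,e^{j^2/\nu}\le Cj!$, we obtain
\[
c_j^2\omega_j\le C\eta^2e^{j+4\sqrt j}j^{-j}j!\le\eta^2e^{C\tau}.
\]
For $j>30\tau^2$, use $|m(z)|\le\eta e^{\tau|z|}$ on the circle of radius $j/\tau$. Since $\omega_j\le j^j(1+2j/\nu)^j$,
\[
c_j^2\omega_j\le\eta^2\big[e^2\tau^2(1/j+2/\nu)\big]^j\le\eta^22^{-j}.
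\]
Summing over $j$ completes the proof.
\end{proof}

The next lemma turns a weight with bounded bias into a peaked estimator. It adds a displacement along one coordinate, whose mean decreases with the size of the lie in the other coordinates.

\begin{lemma}[Concession]\label{lem:concession}
Let $n=k-1\geq1$ and $\nu=k+1$. Suppose that $\E\alpha(Q_0)^2<\infty$ and $\lambda(1-M(\lambda))^2\le\min(\lambda,A)$ for all $\lambda\ge0$. For $0<K<A/2$, set
\[
c:=\frac KA,\qquad B:=\sqrt{\frac A{1-e^{-2K}}},\qquad \beta(q):=B(1-2c)^{-n/2}e^{-cq/(1-2c)} .
\]
Then the estimator
\[
\delta(x_1,x'):=\big(x_1+\beta(\norm{x'}^2),\ \alpha(\norm{x'}^2)\,x'\big),\qquad x_1\in\real,\ x'\in\real^n,
\]
is peaked. If $A=\Theta(\sqrt{k\log k})$ and $K=(\log k)^{1/4}$, then
\begin{equation}\label{eq:risk0}
\E\norm{\delta(Z)}^2=(1+o(1))A+n\,\E\alpha(Q_0)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w=(w_1,w')$, $\lambda=\norm{w'}^2$ and $q\sim\chi^2_n(\lambda)$. Formula~\eqref{eq:mgf}, with $n$ degrees of freedom, gives
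\begin{equation}\label{eq:beta}
\E\beta(q)=Be^{-c\lambda},\qquad\E\beta(q)^2=B^2(1-4c^2)^{-n/2}e^{-2c\lambda/(1+2c)} .
\end{equation}
By~\eqref{eq:first}, $\norm{b_\delta(w)}^2\le B^2e^{-2c\lambda}+\min(\lambda,A)$. The right side is convex on $[0,A]$, equals $B^2$ at both endpoints, and decreases after $A$. Since $\norm{b_\delta(0)}=B$, the estimator is peaked. By~\eqref{eq:second},
\[
\E\norm{\delta(Z)}^2=1+B^2(1-4c^2)^{-n/2}+n\,\E\alpha(Q_0)^2 .
\]
For the stated parameters, $B^2\sim A$ and $nc^2\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\epsilon>0$, and set $T^2=(1+\epsilon)(2/\pi)\log k$ and $\nu=k+1$. For large $k$, Lemmas~\ref{lem:fast} and~\ref{lem:profile} give a weight $\alpha$ that satisfies the hypothesis of Lemma~\ref{lem:concession} with
\[
A=\sqrt{2\nu}\,(T+2\sqrt T)\sim\sqrt{1+\epsilon}\,\frac2{\sqrt\pi}\sqrt{k\log k},\qquad n\,\E\alpha(Q_0)^2\le k^{(1-\epsilon)/2+o(1)} .
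\]
Theorem~\ref{thm:exact} and~\eqref{eq:risk0} give $V_k\le(1+o(1))A$. Let $\epsilon\to0$.
\end{proof}

\section{Two Special Cases: Safe Protocols and Convex Combinations}\label{sec:special}

\subsection{Safe Protocols}

A sensor that is unsure of the attacker's motives may insist on a safe protocol. Asymptotically, this costs only a factor $\sqrt{\pi/2}\approx1.25$.

\begin{theorem}[Optimal safe guarantee]\label{thm:safe}
In the model of Section~\ref{sec:problem}, $\Vs_k<k$ if and only if $k\ge3$, and
\[
\lim_{k\to\infty}\frac{\Vs_k}{\sqrt{k\log k}}=\sqrt2\,.
\]
\end{theorem}

The limit is attained by an explicit rule. The attacker sends $\bar y$ and a unit vector $u$. With $P=I-uu^T$ and $q=\norm{P(\hat y-\bar y)}^2$, the sensor outputs
\begin{equation}\label{eq:explicit}
\yf=P\big(\alpha(q)\hat y+(1-\alpha(q))\bar y\big)+\big(u^T\hat y+\beta(q)\big)u,\qquad \alpha(q):=\frac{(q-q_0)_+}{8+(q-q_0)_+}.
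\end{equation}
Here $n=k-1$, $D=\sqrt{2n\log n}$ and $q_0=n+D$. The function $\beta$ is that of Lemma~\ref{lem:concession}, with $K=(\log k)^{1/4}$ and $A=D/(1-1/K)$. This is Algorithm~\ref{algo} for the estimator of that lemma, with $u$ the first column of $O$.

\begin{proof}
\emph{Critical dimension.} For $k\le2$, the estimator $\hat y$ is admissible~\cite{Stein56}, so a safe protocol has $J_D\equiv k$. For $k\ge3$, let the attacker send $\bar y$, and use the James--Stein estimator centered at $\bar y$~\cite{JS,GS}. Its cost depends only on $r=\norm{\bar y-y}$ and is less than $k$. By~\eqref{eq:first}, its bias points along $\bar y-y$ and has length $(k-2)\,r\,\E[1/\chi^2_{k+2}(r^2)]$. This length is continuous and tends to $0$ as $r\to\infty$, so it has a maximizer $r_*$. By Lemma~\ref{lem:inc}, the cost at $r_*$ is guaranteed.

\emph{Lower bound.} Fix $0<\theta<\theta_1<\theta_2<1$, and let $R=\theta\sqrt{2k\log k}$. Suppose that a safe protocol guarantees $R-1$ for infinitely many $k$. Choose a strategy with $J_D(s,0)\le R$, take the conditional mean of its output given $\hat y$, and average over the orthogonal group. The resulting estimator $\alpha(\norm x^2)x$ has risk at most $R$ at the origin and at most $k$ everywhere. By Lemma~\ref{lem:far}, its squared bias is at most $R$ everywhere. With $\nu=k+2$, identity~\eqref{eq:second} gives
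\[
\E\alpha(Q_0)^2\le R/k,\qquad \E\alpha(Q_\lambda)^2\le(\sqrt k+\sqrt\lambda)^2/k\le4\quad(\lambda\le k).
\]
Take $\lambda=\theta_1\sqrt{2\nu\log k}$ and $q_1=\nu+\theta_2\sqrt{2\nu\log k}$. The likelihood ratio $\Lambda$ of $Q_\lambda$ to $Q_0$ is increasing. Therefore
\[
\Lambda(q_1)\le1/\Prob(Q_0\ge q_1)=k^{\theta_2^2/2+o(1)},
\]
where the equality is Cram\'er's moderate deviation estimate. Splitting at $q_1$ and using the Cauchy--Schwarz and Chebyshev inequalities,
\[
|M(\lambda)|\le\sqrt{\Lambda(q_1)R/k}+2\sqrt{\Prob(Q_\lambda>q_1)}\longrightarrow0 .
\]
But the bias bound gives $M(\lambda)\ge1-\sqrt{R/\lambda}\to1-\sqrt{\theta/\theta_1}>0$, a contradiction.

\emph{Guarantee of~\eqref{eq:explicit}.} From now on, $k$ is large, $\nu=k+1$ and $g:=1-\alpha\in(0,1]$. If $\lambda\ge A$, then $\lambda-D\ge\lambda/K$. By Chebyshev's inequality, $Q_\lambda-q_0\ge\lambda/(2K)$ except with probability at most $CK^2(n+\lambda)/\lambda^2$. Hence
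\[
\lambda\,\E g(Q_\lambda)\le CK^2(1+n/A)\le A\qquad(\lambda\ge A).
\]
So the hypothesis of Lemma~\ref{lem:concession} holds. Bernstein's bound $\Prob(Q_0>\nu+x)\le e^{-x^2/(4\nu+4x)}$ gives $n\,\E\alpha(Q_0)^2\le n\,\Prob(Q_0>q_0)=O(\sqrt n)$. By~\eqref{eq:risk0} and the first paragraph of the proof of Theorem~\ref{thm:exact}, the rule guarantees $(1+o(1))\sqrt{2k\log k}$.

\emph{Safety of~\eqref{eq:explicit}.} Let $\lambda=\norm{P(y-\bar y)}^2$, so that $q\sim\chi^2_n(\lambda)$. Stein's identity~\cite{Stein81} gives
\[
J_D=k+\E\beta(q)^2+\E\big[qg(q)^2-2ng(q)-4qg'(q)\big].
\]
We have $-g'\le g^2/8$ and $qg(q)\le q_0\le7n/6$. The bracket is therefore at most $-ng(q)/4$. By~\eqref{eq:beta}, $\E\beta(q)^2\le2Ae^{-c\lambda}$. It suffices to prove
\begin{equation}\label{eq:safe}
2Ae^{-c\lambda}\le\frac n4\,\E g(q).
\end{equation}
If $\lambda\le A/2$, Chebyshev's inequality gives $\Prob(q\le q_0)\ge1/2$, so the right side is at least $n/8\ge2A$. If $\lambda\ge A/2$, it gives $\Prob(q\le n+2\lambda)\ge1/2$, so $\E g(q)\ge1/\lambda$. In this range, $2A\lambda e^{-c\lambda}\le A^2e^{-K/2}=o(n)$. This proves~\eqref{eq:safe}.
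\end{proof}

\subsection{Convex Combinations}

We now return to the form of fusion used in~\cite{BSL}. The attacker sends only $\bar y$, and the sensor commits to
\begin{equation}\label{eq:convex}
\yf=\alpha\hat y+(1-\alpha)\bar y,\qquad\alpha=\alpha(\norm{\hat y-\bar y}^2)\in[0,1].
\end{equation}
These are the convex combinations that commute with translations and orthogonal maps. They include every rule that accepts $\bar y$ when it is close to $\hat y$ and outputs $\hat y$ otherwise.

\begin{theorem}[Convex combinations]\label{thm:convex}
In the model of Section~\ref{sec:problem}, the optimal guarantee among the rules~\eqref{eq:convex} is $\Theta(k^{2/3})$ as $k\to\infty$.
\end{theorem}

The loss arises because such a rule offers no bias to a truthful attacker. An attacker with a distant target enlarges its lie until the weight begins to react, and this lets the noise of all $k$ coordinates of $\hat y$ into the output.

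\begin{proof}
Let $\nu=k+2$ and $\lambda=\norm{\bar y-y}^2$. By~\eqref{eq:first}, the bias points along $\bar y-y$ and has length $h(\lambda):=\sqrt\lambda\,(1-M(\lambda))$. By~\eqref{eq:second},
\begin{equation}\label{eq:sandwich}
(k-1)\,\E\alpha(Q_\lambda)^2\le J_D\le4\lambda+2k\,\E\alpha(Q_\lambda)^2 .
\end{equation}
The left inequality counts only the directions orthogonal to $\bar y-y$.

\emph{Lower bound.} Suppose the rule guarantees $R\le(k-1)/4$. By Lemma~\ref{lem:far}, $h^2\le R$, and there is a sequence $\lambda_i$ along which $h\to\sup h$ and $\limsup J_D\le R$. By~\eqref{eq:sandwich}, $\limsup M(\lambda_i)\le1/2$, so $\limsup\lambda_i\le4R$. By continuity, $h$ has a maximizer $\lambda\le4R$ with $\E\alpha(Q_\lambda)^2\le R/(k-1)$ and $M(\lambda)\le1/2$. The last inequality shows that $h$ is not identically zero, so $\lambda>0$. The first-order condition is
\[
2\lambda M'(\lambda)=1-M(\lambda)\ge1/2 .
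\]
By the Poisson mixture representation, $Q_{\lambda+\epsilon}$ has the law of $Q_\epsilon+W$, where $W$ is independent of $Q_\epsilon$ and its law does not depend on $\epsilon$. The score of $Q_\epsilon$ at $\epsilon=0$ is $(Q_0-\nu)/(2\nu)$, with variance $1/(2\nu)$. Hence $M'(\lambda)^2\le\E\alpha(Q_\lambda)^2/(2\nu)$. It follows that
\[
\frac12\le8R\sqrt{\frac R{2\nu(k-1)}},
\]
so $R\ge k^{2/3}/C$.

\emph{Upper bound.} Let $H=k^{2/3}$ and $\alpha(q)=\min\{1,(q-\nu-H)_+/H\}$. For $\lambda\ge3H$, Chebyshev's inequality gives $h(\lambda)\le C(k+\lambda)\lambda^{-3/2}\le C$. For $\lambda\le3H$, the Lipschitz bound on $\alpha$ gives
\begin{equation}\label{eq:lip}
\E\big(\alpha(Q_\lambda)-\alpha(\nu+\lambda)\big)^2\le(2\nu+4\lambda)/H^2\le Ck^{-1/3}.
\end{equation}
Thus $h(H)\ge\sqrt H(1-Ck^{-1/6})$, while for $0\le x\le2$,
\[
h((1+x)H)\le\sqrt H\big(\sqrt{1+x}\,(1-x)_++Ck^{-1/6}\big)\le\sqrt H\big(1-x/2+Ck^{-1/6}\big).
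\]
So for large $k$, $h$ has a maximizer $\lambda_*\le H(1+Ck^{-1/6})$. By~\eqref{eq:lip}, $\E\alpha(Q_{\lambda_*})^2\le Ck^{-1/3}$. By~\eqref{eq:sandwich}, the cost at $\lambda_*$ is at most $Ck^{2/3}$. Apply Lemma~\ref{lem:inc} with $B=h(\lambda_*)$.
\end{proof}

\section{Arbitrary Datasets}\label{sec:data}

We finally consider a sensor that works directly with its retained sample. Let $d_1,\dots,d_N\in\real^k$ be arbitrary, with mean $y$ and covariance $\Sigma=N^{-1}\sum_i(d_i-y)(d_i-y)^T$. The sensor keeps $\ell$ points, drawn uniformly with replacement. The attacker knows the dataset but not the draw. The costs are as before, and a guarantee now refers to every allowed dataset and every target.

\begin{theorem}[Retained sample]\label{thm:data}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $F>0$ and $\ell\ge C\log k$. There is a one-message protocol, depending only on $k$, $\ell$ and $F$, that guarantees $CF\log k/\ell$ over all datasets whose covariance has Frobenius norm at most $F$.
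\end{theorem}

The sample mean has error $\operatorname{tr}\Sigma/\ell$, which can be as large as $\sqrt kF/\ell$. If $\Sigma\preceq I_k$, one may take $F=\sqrt k$.

\begin{proof}
Let $L$ be the smallest odd integer with $L\ge5$ and $2^L\ge\sqrt k$. Form $2L+2$ disjoint blocks of size $p=\lfloor\ell/(2L+2)\rfloor$, with means $X_j,X_j'$ for $0\le j\le L$. Rescale so that $F/p=1$. The covariance of each block mean then has Frobenius norm at most $1$ and trace at most $\sqrt k$.

The attacker sends $\bar y$ and a unit vector $u$. The sensor computes $S_j=(X_j-\bar y)^T(X_j'-\bar y)$ and outputs
\[
\yf=\begin{cases}\bar y+(50-S_0)u,&\text{if the median of }S_1,\dots,S_L\text{ is at most }16,\\ X_0,&\text{otherwise.}\end{cases}
\]
Put $\rho=\norm{\bar y-y}$. The $S_j$ are independent, with mean $\rho^2$ and variance at most $1+2\rho^2$. Let $a$ be the probability of the first case, which does not depend on $u$. The bias is $a\,(\bar y-y+(50-\rho^2)u)$. There are three regimes.
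\begin{enumerate}
\item If $\rho\le2$, Chebyshev's inequality gives $\Prob(S_j>16)\le1/16$. Hence $1-a\le2^L16^{-L/2}=2^{-L}$, and $J_D\le C+2^{-L}\sqrt k\le C+1$.
\item If $2\le\rho\le\sqrt{50}$, the bias has length at most $50+\rho-\rho^2\le48$.
\item If $\rho\ge\sqrt{50}$, Chebyshev's inequality gives $\Prob(S_j\le16)\le12/\rho^2$, so $a\le24/\rho^2$ by Markov's inequality. The bias has length at most $a(\rho+\rho^2)\le48$.
\end{enumerate}
A truthful report has bias $Bu$ with $B\ge50(1-2^{-5})>48$. The proof of Lemma~\ref{lem:inc} uses only~\eqref{eq:costs}, so it applies to each dataset and yields the guarantee $C+1$. Undoing the scaling multiplies this by $F/p=O(F\log k/\ell)$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

For a committed sensor with a Gaussian private estimate, a compromised computer with a quadratic objective reduces the worst-case error from $k\sigma^2$ to $(2/\sqrt\pi+o(1))\sigma^2\sqrt{k\log k}$. No protocol with finite costs does better. The sensor achieves this by conceding to a truthful attacker as much bias as any lie could produce.

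Several questions remain. Our rule with constant $2/\sqrt\pi$ comes from an existence theorem, and the asymptotic estimates were not tuned for moderate $k$. It would be useful to compute the minimizer in Theorem~\ref{thm:exact}. The lower bounds use distant targets, so a known bound on $\norm{y_A-y}$ may permit smaller errors. We have also not treated a sensor that cannot commit, or an attacker that cares only about a nonlinear function of the output, such as the largest eigenvalue of a fused matrix.

\end{document}
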